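# Time Reversal and the Regret of Rough Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Li and Marks showed that regret matching with the link function $(x^+)^{p-1}$ has cumulative regret $O(\sqrt t)$ for $p\ge2$. For $1\le p<2$, where the link is not Lipschitz, their bound is $O(t^{1/p})$. We ask whether this loss is real in their model, in which the rewards are fixed in advance and the agent accumulates regret for the actions it samples. The answer rests on a symmetry that appears to be new: external and internal regret matching, run backward in time, are again regret matching.

For $1<p<2$, we improve the external regret bound to $O(\sqrt t\,(\ln t)^{1-p/2})$. Internal regret behaves differently. With $b$-bit rewards and at least three actions, its worst case is $\min\{\sqrt t\,b^{1-p/2},\,t^{1/p}\}$, up to a logarithmic factor. The exponent $1/p$ is therefore tight for internal regret, but only for rewards of polynomially many bits. At any fixed precision, every monotone link satisfying a doubling condition, even a discontinuous one, has external and internal regret $O(\sqrt{t\ln t})$.

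## 1. Introduction

In this paper, we determine how much a regret-matching algorithm pays for the roughness of its link function. Such an algorithm keeps one cumulative regret for each transformation in a set $\Phi$, passes these regrets through a link function $f$, and selects a mixed strategy from the resulting weights. Greenwald, Li and Marks (2006), henceforth GLM, gave an analysis that does not require $f$ to be differentiable. With $n$ actions and the polynomial link $(x^+)^{p-1}$, they bound the expected external and internal regret after $t$ rounds by

$$(n-1)^{1/p}\sqrt{(p-1)t}\quad\text{for }p>2,\qquad\qquad (n-1)^{1/p}\,t^{1/p}\quad\text{for }1\le p\le 2 .$$

To our knowledge, the second bound has been neither improved nor shown to be tight for $p<2$.

At first sight it looks tight. An adversary who watches the agent can hold one regret near zero, where the link is steep, and force regret of order $t^{1/p}$. In the model of GLM, however, the reward schedule is fixed in advance, while the regret vector depends on the sampled actions. The schedule does not know where the regret vector is. Can it nevertheless exploit the roughness of the link?

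- **For external regret, it essentially cannot.** For $1<p\le2$ and arbitrary real rewards, the regret is $O\big(n^{1/p}\sqrt t\,(\ln(nt)/(p-1))^{1-p/2}\big)$ (Theorem 12). For rewards in $\{0,1\}$ it is at most $4n^{1/p}\lceil\sqrt t\,\rceil$, even at $p=1$, where the earlier bound is vacuous (Theorem 13).
- **For internal regret, it can, to an extent set by the precision of the rewards.** We prove upper and lower bounds that agree within a factor $O((\ln t)^{1-p/2})$ at every precision (Theorems 14 and 16).
- **At fixed precision, no smoothness is needed.** Monotonicity and a growth condition on the link suffice for regret $O(\sqrt{t\ln t})$ (Theorem 7).

The upper bounds come from one observation. Regret matching plays each action with probability proportional to a weight that is not changed by playing that action. Consequently, a trajectory is nearly as likely as its reversal. The potential is a submartingale along the reversed run too, so it is unlikely to fall far there. Hence it is unlikely to rise far along the original run.

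Section 2 fixes the model, and Section 3 proves the reversal theorem. Section 4 turns that theorem into two general bounds, and Section 5 derives the bounds for polynomial links. Section 6 gives the lower bounds, and Section 7 discusses earlier work.

## 2. Formal Framework

In this section, we recall the model of GLM in a notation that covers external and internal regret together.

### 2.1 Schedules and Regret Vectors

The action set is $A=\{1,\dots,n\}$ with $n\ge2$, and the horizon is $t\ge 2$. A *schedule* is a fixed sequence of reward functions $r_s:A\to[0,1]$. It is a *$b$-bit* schedule, for an integer $b\ge0$, if all rewards are multiples of $2^{-b}$. In round $s$, the agent samples an action $a_s$ and then observes $r_s$.

An external regret vector $x$ has one coordinate $x_j$ for each action. An internal regret vector has one coordinate $x_{aj}$ for each pair $a\ne j$. In the external case we also write $x_{aj}=x_j$. In both cases, we call the coordinates $(x_{aj})_{j\ne a}$ *row $a$*.

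The instantaneous regret $\rho(a,r)$ has entries $r(j)-r(a)$ in row $a$ and is zero elsewhere. Note that $\rho(a,1-r)=-\rho(a,r)$. We set

$$R_0=0,\qquad R_s=R_{s-1}+\rho(a_s,r_s),\qquad \mathrm{Reg}_t=\mathbb E\,\|R_t^+\|_\infty .$$

### 2.2 Link Functions

A *link* is a nondecreasing function $f:\mathbb R\to\mathbb R_+$ that is positive exactly on $(0,\infty)$. Applied coordinatewise, it is a subgradient of the convex potential $G(x)=\sum_\phi\int_0^{x_\phi}f$, where $\phi$ ranges over the coordinates.

A link is *$\beta$-doubling*, for $\beta\ge2$, if $f(2u)\le\beta f(u)$ for all $u$. The *polynomial link* is $f(u)=u^\alpha$ for $u>0$, where $\alpha=p-1$ and $1\le p\le2$. It is 2-doubling.

### 2.3 Regret Matching

At regret vector $x$, regret matching plays a mixed strategy $q(x)$ satisfying the fixed-point equations

$$\sum_{a\ne j}q_a(x)f(x_{aj})=q_j(x)\sum_{a\ne j}f(x_{ja})\qquad\text{for all }j. \tag{1}$$

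These imply the Blackwell equality of GLM's regret-matching theorem:

$$\sum_a q_a(x)\,f(x)\cdot\rho(a,r)=0\qquad\text{for all }r. \tag{2}$$

The solutions of (1) form a simplex, and GLM allow any of them. We break ties by taking the barycenter. In the external case, this only means uniform play when no regret is positive. In the internal case, let $\Gamma(x)$ be the directed graph with an edge $aj$ whenever $x_{aj}>0$. The barycenter is the solution that gives equal mass to each closed communicating class of $\Gamma(x)$. Our internal regret results use this convention.

## 3. Time Reversal

In this section, we write $q$ in terms of action weights and use them to reverse the algorithm. The link is arbitrary unless stated otherwise.

### 3.1 Action Weights

In the external case, let $w_a(x)=f(x_a)$.

In the internal case, a *forest* is an acyclic set of edges of $\Gamma(x)$ with at most one edge leaving each action. Its *roots* are the actions with no outgoing edge, and its *weight* is the product of $f(x_e)$ over its edges $e$. Let $k(x)$ be the least possible number of roots. Let $w_a(x)$ be the total weight of the forests that have $k(x)$ roots, one of which is $a$.

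In both cases, put $W(x)=\sum_a w_a(x)$. In the internal case, $W$ is always positive.

We also attach a number $\omega_C(x)$ to each simple directed cycle $C$ on $A$. In the external case, $\omega_C=1$ for cycles of length two, and $\omega_C=0$ otherwise. In the internal case, $\omega_C$ is the total weight of the forests whose roots are the vertices of $C$ and exactly $k(x)-1$ other actions. Let $J_C=\omega_C\prod_{e\in C}f(x_e)$.

The next lemma is a form of the Markov chain tree theorem.

**Lemma 1** *For all $a\ne j$,*

$$w_a(x)f(x_{aj})=\sum_{C\ni aj}J_C(x). \tag{3}$$

*Moreover, $q_a(x)=w_a(x)/W(x)$ whenever $W(x)>0$.*

**Proof** The external case is immediate. In the internal case, both sides of (3) vanish unless $aj$ is an edge of $\Gamma(x)$, so suppose that it is. Adding $aj$ to a forest counted by $w_a$ must close a cycle $C$, since otherwise we would obtain a forest with fewer roots. Deleting the edges of $C$ leaves a forest counted by $\omega_C$. The operation is inverted by restoring the edges of $C$ other than $aj$. This proves (3).

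Each cycle contributes equally to the inflow and the outflow at every action, so $w/W$ solves (1). A forest with the fewest roots has exactly one root in each closed class and no other roots. Hence $w/W$ gives each closed class the same mass. ■

**Definition 2** *A step from $x$ to $x'=x+\rho(a,r)$ is* **regular** *if $w_a(x)>0$ and, in the internal case, $k(x')=k(x)$.*

**Lemma 3** *In a regular step, $w_a(x')=w_a(x)$. Almost surely, internal regret matching takes at most $n-1$ irregular steps, and external regret matching takes none after some regret has become positive.*

**Proof** Playing $a$ changes only row $a$. In the external case, this row does not contain $x_a$, so $w_a$ is unchanged. In particular, $W$ stays positive once it is positive.

In the internal case, a forest with root $a$ uses no entry of row $a$. Thus $\Gamma(x)$ and $\Gamma(x')$ have the same such forests, with the same weights. If $w_a(x)>0$, it follows that $k(x')\le k(x)$, and that $w_a(x')=w_a(x)$ when $k(x')=k(x)$. Finally, $k$ can decrease at most $n-1$ times. ■

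### 3.2 The Reversal Theorem

Fix rewards $r_1,\dots,r_m$. A *path* is a sequence $\gamma=(x_0,a_1,x_1,\dots,a_m,x_m)$ with $x_s=x_{s-1}+\rho_s$, where $\rho_s=\rho(a_s,r_s)$. It is *regular* if all its steps are. Define

$$P(\gamma)=\prod_{s=1}^m q_{a_s}(x_{s-1}),\qquad P^*(\gamma)=\prod_{s=1}^m q_{a_s}(x_s).$$

Then $P(\gamma)$ is the probability that regret matching, started at $x_0$, follows $\gamma$. The *reversed run* from $x_m$ is the same algorithm, started at $x_m$ and given the rewards $1-r_m,\dots,1-r_1$. It retraces $\gamma$ with probability $P^*(\gamma)$.

**Theorem 4 (Reversal Theorem)** *For external or internal regret matching with any link, every regular path satisfies*

$$W(x_0)\,P(\gamma)=W(x_m)\,P^*(\gamma).$$

**Proof** By Lemmas 1 and 3,

$$\frac{P(\gamma)}{P^*(\gamma)}=\prod_{s=1}^m\frac{w_{a_s}(x_{s-1})}{W(x_{s-1})}\cdot\frac{W(x_s)}{w_{a_s}(x_s)}=\prod_{s=1}^m\frac{W(x_s)}{W(x_{s-1})}=\frac{W(x_m)}{W(x_0)}.\qquad■$$

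**Definition 5** *A set $E$ of regular paths over fixed rewards is* **$\varepsilon$-rare forward** *if, for every $x$, the paths in $E$ starting at $x$ have total $P$-mass at most $\varepsilon$. It is* **$\varepsilon$-rare backward** *if, for every $x$, the paths in $E$ ending at $x$ have total $P^*$-mass at most $\varepsilon$.*

A *segment* is the path followed by the actual algorithm between two fixed times $0\le s<s'\le t$. There are at most $t^2$ segments. Because the schedule is fixed, the law of a segment given its starting point is $P$.

**Corollary 6** *Given a $\beta$-doubling link and a $b$-bit schedule, let $Q=2^{b+2}t$. A segment belongs to a set that is $\varepsilon$-rare backward with probability at most $\varepsilon\,Q^{3n^2\log_2\beta}$.*

**Proof** Condition on the starting point. All coordinates are multiples of $2^{-b}$ in $[-t,t]$, so there are at most $Q^{n^2}$ possible endpoints. Any two positive values of $f$ on this grid have ratio at most $Q^{\log_2\beta}$.

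Along a regular path, $W$ is a nonempty sum of at most $n^{n+1}\le Q^{n^2}$ products of such values. All these products have the same number of factors, which is at most $n$. Hence $W(x_m)/W(x_0)\le Q^{n^2+n\log_2\beta}$. Apply Theorem 4 and sum over endpoints. ■

## 4. Two General Bounds

We use two standard inequalities for a martingale $M$ with $M_0=0$ and at most $t$ steps.

- *Azuma–Hoeffding.* If each increment lies in a predictable interval of length $d$, then $\Pr[\max_s M_s\ge\lambda]\le\exp(-2\lambda^2/(td^2))$.
- *Freedman (1975).* If the increments are at most $B$ in absolute value and their conditional variances sum to at most $v$, then $\Pr[\max_s M_s\ge\lambda]\le\exp(-\lambda^2/(2v+2B\lambda/3))$.

### 4.1 Doubling Links

Our first bound does not require the link to be continuous.

**Theorem 7** *Given a $\beta$-doubling link and a $b$-bit schedule, external and internal regret matching guarantee*

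$$\mathrm{Reg}_t\le\kappa\sqrt{t\,(b+\ln t)},$$

*where $\kappa$ depends only on $n$ and $\beta$.*

**Proof** Let $N\ge8\beta n^2$. Suppose that some regret exceeds $N-1$ by time $t$, and let $\tau$ be the first time this happens. By convexity,

$$\sum_{s\le\tau}f(R_s)\cdot\rho_s\ \ge\ G(R_\tau)\ \ge\ (N/2-1)f(N/2)\ \ge\ \frac{Nf(N)}{4\beta}.$$

Each summand is at most $nf(N)$ in absolute value. By Lemma 3, at most $n-1$ irregular steps have a nonzero summand, and the regular steps form at most $n$ consecutive blocks. So some regular segment has all coordinates at most $N$ and satisfies

$$\sum_s f(x_s)\cdot\rho_s\ge \frac{Nf(N)}{8\beta n}.$$

Here $f$ is evaluated at the end of each step. By (2), the summands are therefore martingale differences for the reversed run. Stop that run when a coordinate exceeds $N$. Azuma–Hoeffding shows that such paths are $\varepsilon$-rare backward, with $\varepsilon=\exp(-N^2/(128\beta^2n^4t))$.

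Corollary 6 and a union bound over segments give

$$\Pr[\|R_t^+\|_\infty>N-1]\le t^2Q^{3n^2\log_2\beta}\varepsilon.$$

This is at most $1/t$ when $N$ is a sufficiently large multiple of $\sqrt{t\ln Q}$. Since regrets never exceed $t$, we obtain $\mathrm{Reg}_t\le N$. ■

### 4.2 Polynomial Links

From now on, $f$ is the polynomial link. Let $c=2$ in the external case and $c=n$ in the internal case, and define

$$\nu(x)=n^{-1/p}\|x^+\|_p.$$

Then $G=n\nu^p/p$, and $\nu$ changes by at most 1 in each step. If $\nu(x)\le N$, Hölder's inequality shows that any $n$ coordinates of $f(x)$ sum to at most $nN^\alpha$.

By convexity, every path satisfies

$$G(x_m)-G(x_0)\le\sum_s f(x_{s-1})\cdot\rho_s+D(\gamma),\qquad D(\gamma)=\sum_s\big(f(x_s)-f(x_{s-1})\big)\cdot\rho_s. \tag{4}$$

The first sum is a martingale. Each term of the *remainder* $D$ lies in $[0,n]$, and this fact alone gives the rate $t^{1/p}$.

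The polynomial link is steep only near zero. To take advantage of this, we need a version of the Blackwell equality that sees only small regrets and has correspondingly small variance.

**Lemma 8** *Let $\ell>0$ and $g=\min\{f,\ell^\alpha\}$. There is a function $H(x,a,r)$, defined when $w_a(x)>0$, with the following properties wherever $W(x)>0$.*

1. *$\sum_a q_a(x)H(x,a,r)=0$ and $H(x,a,1-r)=-H(x,a,r)$.*
2. *$|H(x,a,r)|\le\sum_{j\ne a}f(x_{aj})$.*
3. *$\sum_a q_a(x)|H(x,a,r)|\le cn\ell^\alpha$.*
4. *In a regular step from $x$ to $x'=x+\rho(a,r)$,*
$$H(x',a,r)-H(x,a,r)\ge\big(g(x')-g(x)\big)\cdot\rho(a,r).$$

The proof is given in Appendix A.

**Definition 9** *Given $\Lambda\ge1$, let*

$$N_0=200\,c^{3/2}\sqrt t\,\Lambda^{1-p/2}.$$

*For $N\ge N_0$, let $\Delta=nN^p/(100c)$. A regular path of at most $t$ steps is* **heavy** *if $\nu\le N$ along it and $D\ge3\Delta$. It is* **strongly heavy** *if $1\le\nu\le N-1$ along it and $D\ge3\Delta+n$.*

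**Lemma 10** *Suppose $\Lambda\le t^{1/p}$. Over any fixed rewards, the set of heavy paths is a union $E\cup E^*$, where $E$ is $e^{-\Lambda}$-rare forward and $E^*$ is $e^{-\Lambda}$-rare backward.*

**Proof** Apply Lemma 8 with $\ell=N/\Lambda$. The function $f-g$ is $\ell^{p-2}$-Lipschitz, so its contribution to $D$ is at most

$$nt\ell^{p-2}=nN^p\,\frac{t\Lambda^{2-p}}{N^2}\le\Delta.$$

By properties 1 and 4, a heavy path therefore satisfies

$$-\sum_sH(x_{s-1},a_s,r_s)-\sum_sH(x_s,a_s,1-r_s)\ge2\Delta.$$

Let $E$ consist of the heavy paths whose first sum is at most $-\Delta$, and let $E^*$ consist of those whose second sum is.

The first sum is a martingale for the forward run, and the second is a martingale for the reversed run. Stop either run when $\nu>N$. By properties 2 and 3, the increments are bounded by $B=nN^\alpha$, and the conditional variances sum to at most $v=tBcn\ell^\alpha$. Since $N\ge N_0$ and $\sqrt t\ge\Lambda^{p/2}$,

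$$\frac{\Delta^2}{4v}=\frac{N^2\Lambda^\alpha}{40000\,c^3t}\ge\Lambda,\qquad \frac{3\Delta}{4B}=\frac{3N}{400c}\ge\Lambda.$$

Freedman's inequality now bounds each probability by $e^{-\Lambda}$. ■

**Theorem 11** *Let $\Lambda\ge1$. Suppose that either $\Lambda>t^{1/p}$, or, for every $N\in[N_0,2t]$, each segment is strongly heavy with probability at most $t^{-3}$. Then $\mathrm{Reg}_t\le n^{1/p}N_0$.*

**Proof** It suffices to show that $\mathbb E\,\nu(R_t)\le N_0$. By (4), $\mathbb E\,G(R_t)\le nt$, so $\mathbb E\,\nu(R_t)\le2t^{1/p}$. This settles the case $\Lambda>t^{1/p}$.

Otherwise, fix $N\in[N_0,2t]$. Let $\tau$ be the first time that $\nu(R_s)>N/2$, and let $M$ be the martingale $\sum_s f(R_{s-1})\cdot\rho_s$ stopped at $\min\{\tau,t\}$. Its increments are bounded by $nN^\alpha$. Hence $\max_s|M_s|<nN^p/40$, except with probability $2e^{-N^2/(3200t)}$.

Suppose that this bound holds and that $\tau\le t$. Let $\sigma$ be the last time before $\tau$ with $\nu(R_\sigma)\le2$. Then $1\le\nu(R_s)\le N-1$ on $[\sigma,\tau]$, and

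$$G(R_\tau)-G(R_\sigma)\ge n(N^p/8-2)\ge nN^p/10.$$

By (4), the remainder over $[\sigma,\tau]$ is at least $nN^p/20=5c\Delta$. This interval contains fewer than $c$ irregular steps, each contributing at most $n$. One of its at most $c$ regular blocks thus has remainder at least $5\Delta-n\ge3\Delta+n$, and is strongly heavy.

A union bound over segments gives

$$\Pr[\nu(R_t)>N/2]\le2e^{-N^2/(3200t)}+1/t.$$

Since $\nu(R_t)\le t$, integration yields $\mathbb E\,\nu(R_t)\le N_0/2+51\sqrt t+1\le N_0$. ■

## 5. Bounds on Polynomial Regret Matching

To apply Theorem 11, we must bound the forward probability of the set $E^*$ of Lemma 10. This is where external and internal regret part ways.

### 5.1 External Regret Bounds

With real rewards, there may be exponentially many endpoints, so we cannot sum over them. In the external case, however, they all lie on one line, and the algorithm is stable under small shifts along that line. We can integrate instead.

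**Theorem 12** *Given any schedule and $1<p\le2$, polynomial external regret matching guarantees*

$$\mathrm{Reg}_t\le600\,n^{1/p}\sqrt t\left(\frac{6\ln(nt)}{p-1}\right)^{1-p/2}.$$

**Proof** Let $\Lambda=6\ln(nt)/\alpha$ and $\epsilon=(nt)^{-1/\alpha}$. By Theorem 11, we may assume that $\Lambda\le t^{1/p}$. Fix $N\in[N_0,2t]$ and a segment, and condition on its starting point $x_0$. For an action sequence $\mathbf a$ and $u\in[0,\epsilon]$, let $\gamma_{u,\mathbf a}$ be the path with these actions that starts at $x_0+u\mathbf 1$.

Suppose that $\gamma_{0,\mathbf a}$ is strongly heavy. Shifting by $u\mathbf 1$ preserves regularity and increases $\nu$ by at most 1. It increases each coordinate of $f$ by an amount in $[0,\epsilon^\alpha]$, so it changes $D$ by at most $nt\epsilon^\alpha=1$. Hence $\gamma_{u,\mathbf a}$ is heavy.

Moreover, $\nu(x)\ge1$ implies $W(x)\ge1$, and then $q_a(x+u\mathbf 1)\ge q_a(x)/(1+1/t)$. It follows that $P(\gamma_{0,\mathbf a})\le e\,P(\gamma_{u,\mathbf a})$.

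On the shifted path, $W$ lies between $1$ and $nN^\alpha\le2nt$. Average over $u$, and apply Lemma 10 and Theorem 4. The probability that the segment is strongly heavy is at most

$$e\cdot e^{-\Lambda}+\frac{2e\,nt}{\epsilon}\sum_{\mathbf a}\int_0^\epsilon\mathbb 1[\gamma_{u,\mathbf a}\in E^*]\,P^*(\gamma_{u,\mathbf a})\,du. \tag{5}$$

The endpoint of $\gamma_{u,\mathbf a}$ is $x_0+\sum_sr_s+v\mathbf 1$, where $v=u-\sum_sr_s(a_s)\in[-t,1]$. In each integral, change variables from $u$ to $v$. For fixed $v$, the sum over $\mathbf a$ runs over distinct paths in $E^*$ with a common endpoint, so it is at most $e^{-\Lambda}$. Therefore (5) is at most

$$e\left(1+\frac{2nt(t+1)}{\epsilon}\right)e^{-\Lambda}\le11\,nt^2(nt)^{-5/\alpha}\le t^{-3}.$$

Theorem 11, with $c=2$, completes the proof. ■

For binary rewards, a monotone coupling removes the logarithm and also covers $p=1$. In that case, the agent chooses uniformly among the actions with positive regret.

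**Theorem 13** *Given a schedule with rewards in $\{0,1\}$ and $1\le p\le2$, polynomial external regret matching guarantees $\mathrm{Reg}_t\le4n^{1/p}\lceil\sqrt t\,\rceil$.*

**Proof** Let $L=\lceil\sqrt t\,\rceil$. Run a second copy $\tilde R$ of the algorithm from $U\mathbf 1$, with $U$ uniform on $\{L,\dots,2L-1\}$. Then $\tilde R_s-R_s=d_s\mathbf 1$, where the integer $d_s$ changes by at most 1 per round. Let the copies use the same actions once $d_s=0$. This gives $R_t\le\tilde R_t$, so it suffices to bound $\mathbb E\,\nu(\tilde R_t)$.

All steps of $\tilde R$ are regular, and $W(U\mathbf 1)\ge nL^\alpha$. By Theorem 4,

$$\Pr[\tilde R_t=y]\le\frac{W(y)}{nL^p}\,\Pr[\text{the reversed run from $y$ ends with }\nu\le2L]. \tag{6}$$

Where it is positive, the convex function $\nu$ has subgradient $f(x)/(n\nu(x)^\alpha)$, whose entries sum to at most 1. By (2), each increment of $\nu$ along the reversed run is thus at least a martingale difference confined to an interval of length 1. For $\nu(y)\ge2L$, the last probability in (6) is consequently at most $\exp(-2(\nu(y)-2L)^2/L^2)$.

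The possible values of $y$ lie in a single progression with step $\mathbf 1$. The intervals $[\nu(y),\nu(y+\mathbf 1)]$ therefore have disjoint interiors, and each has length at most $1\le L$. By convexity,

$$W(y)\le G(y+\mathbf 1)-G(y)=n\int_{\nu(y)}^{\nu(y+\mathbf 1)}z^\alpha\,dz.$$

Summing (6) and rescaling by $L$, we find that for $\lambda\ge3$,

$$\Pr[\nu(\tilde R_t)\ge\lambda L]\le\int_\lambda^\infty z^\alpha e^{-2(z-3)^2}dz.$$

Hence $\mathbb E\,\nu(\tilde R_t)\le3L+L\int_0^\infty v(v+3)e^{-2v^2}dv\le4L$. ■

### 5.2 Internal Regret Bounds

In the internal case, the fixed point can depend on the ratio of two arbitrarily small regrets, so the shifting argument is unavailable. Counting endpoints still works.

**Theorem 14** *Given a $b$-bit schedule and $1\le p\le2$, polynomial internal regret matching guarantees*

$$\mathrm{Reg}_t\le200\,n^{3/2+1/p}\sqrt t\,\big(4n^2\ln(2^{b+2}t)\big)^{1-p/2}.$$

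**Proof** Let $\Lambda=4n^2\ln Q$, where $Q=2^{b+2}t$. If $\Lambda\le t^{1/p}$, then Lemma 10 and Corollary 6 show that each segment is heavy with probability at most $(1+Q^{3n^2})e^{-\Lambda}\le t^{-3}$. So Theorem 11 applies in either case. ■

## 6. Lower Bounds

In this section, we show that the hypotheses of Section 5 matter and that the dependence on $b$ in Theorem 14 is correct.

### 6.1 Adaptive Rewards and Expected Regrets

Our upper bounds need both a fixed schedule and sampled regrets. With two actions, external and internal regret matching coincide, so the following statement covers both.

**Proposition 15** *Let $n=2$ and $1\le p\le2$. Polynomial regret matching can be forced to incur regret $\Omega(t^{1/p})$ in each of two modified models:*

*(a) the rewards, which lie in $\{0,1\}$, may depend on the agent's past actions;*

*(b) the schedule is fixed, but the agent accumulates $\sum_aq_a\rho(a,r_s)$ in place of $\rho(a_s,r_s)$.*

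**Proof** Write $(y,z)=(x_1,x_2)$.

(a) Present $(1,0)$. With probability $1/2$ this leads to $(y,z)=(1,0)$, and we condition on that event. Thereafter, present $(0,1)$ when $z=0$ and $(1,0)$ when $z=1$. A round of the first kind sets $z=1$. A round of the second kind increases $y$ by 1 with probability $1/(1+y^\alpha)$, and otherwise sets $z=0$.

Thus $y$ never decreases, and at least $h=\lfloor(t-1)/2\rfloor$ rounds are of the second kind. By Jensen's inequality, $\mathbb E\,y_t\ge\frac h2\,\mathbb E\,y_t^{-\alpha}\ge\frac h2(\mathbb E\,y_t)^{-\alpha}$. Hence $\mathbb E\,y_t\ge(h/2)^{1/p}$.

(b) The process is now deterministic. The rewards $(1,0)$ and $(0,\frac12)$ lead to $(y,z)=(\frac12,0)$. Then alternate $(0,\frac12)$ with $(\frac1{2q_1},0)$, where $q_1\ge\frac12$ is the current probability of action 1. Each such pair returns $z$ to 0 and increases $y$ by $\frac12(2y)^{-\alpha}$. After $h$ pairs, $y^p\ge h/4$. ■

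GLM's analysis by Gordon triples remains valid for adaptive rewards. By part (a), no choice of triple in that analysis can yield the bounds of Section 5 for $p<2$.

### 6.2 Internal Regret on a Fixed Schedule

With a third action, a fixed schedule can imitate the adversary of Proposition 15(a). The third action is a near copy of the first. The tiny regrets between the two park the agent on the copy as soon as $x_{12}$ reaches a prescribed value, and the schedule later releases it from this known state. Each such reset uses a new scale, and hence $O(\ln t)$ more bits.

**Theorem 16** *Let $1<p<2$ and $n\ge3$. There is a constant $\kappa>0$, depending only on $p$ and $n$, with the following property. For all sufficiently large $t$ and all $b\ge\kappa^{-1}\ln t$, there is a $b$-bit schedule on which polynomial internal regret matching has*

$$\mathrm{Reg}_t\ge\kappa\,\min\left\{\sqrt t\left(\frac b{\ln t}\right)^{1-p/2},\ t^{1/p}\right\}.$$

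The proof is given in Appendix B.

### 6.3 Summary of Bounds

Table 1 combines our results with GLM's upper bound and with the classical $\Omega(\sqrt t)$ lower bound for random binary rewards (Cesa-Bianchi and Lugosi, 2006). The latter also applies to internal regret, since external regret is at most $n$ times internal regret.

Table 1: Worst-case $\mathrm{Reg}_t$ over fixed schedules, for fixed $1<p<2$ and $n\ge3$. A tilde means that the upper and lower bounds differ by a factor $O((\ln t)^{1-p/2})$. The previous upper bound in every cell was $O(t^{1/p})$.

| Rewards | External | Internal |
|---|---|---|
| in $\{0,1\}$ | $\Theta(\sqrt t)$ | $\tilde\Theta(\sqrt t)$ |
| $b$-bit, $b\ge1$ | $\tilde\Theta(\sqrt t)$ | $\tilde\Theta(\min\{\sqrt t\,b^{1-p/2},\,t^{1/p}\})$ |
| real | $\tilde\Theta(\sqrt t)$ | $\Theta(t^{1/p})$ |

## 7. Related Work

**Regret-Matching Bounds** The algorithms with $p=2$ go back to Foster and Vohra (1999) and Hart and Mas-Colell (2000). Hart and Mas-Colell (2001) treat general potentials, and Cesa-Bianchi and Lugosi (2003) obtain $\sqrt t$ rates for $p\ge2$. The closest work to ours is GLM, who build on Gordon (2005) to reach $1\le p<2$. D'Orazio, Morrill and Wright (2019) extend that analysis to estimated regrets, and retain the rate $t^{1/p}$. These rate analyses bound the growth of the potential one round at a time. Our results concern the same algorithms and do not change the minimax rates, which smoother links already attain.

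**Fixed and Adaptive Rewards** A standard lemma transfers guarantees from fixed to adaptive rewards when the mixed strategy does not depend on the agent's own past actions (Cesa-Bianchi and Lugosi, 2006, Lemma 4.1). Regret matching with sampled regrets falls outside that lemma. Theorem 13 and Proposition 15 show that the two models then differ polynomially, and that sampled regrets can be better than their expectations.

**Trees and Cycles** Lemma 1 is classical in substance. See Anantharam and Tsoucas (1989) for the tree theorem and Hill (1966) for the decomposition of stationary flows into cycles. Anagnostides et al. (2022) use the tree theorem to analyze internal regret under multiplicative updates. We have not found Theorem 4, or its use in bounding regret, in the literature.

**Reversal Arguments** Controlling a reversible process by a forward and a backward martingale is an idea of Lyons and Zheng (1988). Peyre (2008) uses a related argument to prove Carne's bound for reversible chains, and Theorem 4 has the form of the path identities of Crooks (1998). The fact that convexity limits how far a potential can fall underlies the best-case regret bounds of Gofer and Mansour (2016) and Guzmán, Mehta and Mortazavi (2021). Here, reversal turns a best-case bound of that kind into a worst-case bound.

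## 8. Conclusion

We showed that external and internal regret matching are reversible in time, and used this symmetry to find the cost of a rough link on a fixed schedule. For polynomial external regret matching with $p>1$, the cost is at most logarithmic. For internal regret matching, it is governed by the precision of the rewards, and the exponent of GLM is attained when the precision is unrestricted.

We have not determined whether the logarithm in Theorem 12 is necessary, nor the rate at $p=1$ for real rewards. The dependence on $n$ in Theorem 14 has not been optimized. It would also be interesting to know which other sets $\Phi$ admit a reversal theorem.

## References

I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich, and T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. In *Symposium on Theory of Computing*, 2022.

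V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8:189–192, 1989.

N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51:239–261, 2003.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *Journal of Statistical Physics*, 90:1481–1487, 1998.

R. D'Orazio, D. Morrill, and J. R. Wright. Bounds for approximate regret-matching algorithms. arXiv:1910.01706, 2019.

D. Foster and R. Vohra. Regret in the on-line decision problem. *Games and Economic Behavior*, 29:7–35, 1999.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103:1–26, 2016.

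G. Gordon. No-regret algorithms for structured prediction problems. Technical Report 112, Carnegie Mellon University, Center for Automated Learning and Discovery, 2005.

A. Greenwald, Z. Li, and C. Marks. Bounds for regret-matching algorithms. Technical Report CS-06-10, Brown University, 2006.

C. Guzmán, N. A. Mehta, and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150, 2000.

S. Hart and A. Mas-Colell. A general class of adaptive strategies. *Journal of Economic Theory*, 98:26–54, 2001.

T. L. Hill. Studies in irreversible thermodynamics IV. Diagrammatic representation of steady state fluxes for unimolecular systems. *Journal of Theoretical Biology*, 10:442–459, 1966.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

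R. Peyre. A probabilistic approach to Carne's bound. *Potential Analysis*, 29:17–36, 2008.

## A. Proof of Lemma 8

We damp each cycle in (3) that contains no small regret. Let $\chi(u)=g(u)/f(u)$ for $u>0$ and $\chi(u)=1$ otherwise, so that $0\le\chi\le1$ and $\chi f=g$. Put $\chi_C=\max_{e\in C}\chi(x_e)$. For $w_a(x)>0$, define

$$h_{aj}(x)=\frac1{w_a(x)}\sum_{C\ni aj}J_C\,\chi_C,\qquad H(x,a,r)=\sum_{j\ne a}h_{aj}(x)\big(r(j)-r(a)\big).$$

By (3), $J_C=0$ if $C$ passes through an action of weight zero. Also, $J_C=0$ if $C$ has more than $c$ edges.

*Property 1.* The sign change is clear. The reward differences around a cycle sum to zero, so

$$\sum_aq_aH(x,a,r)=\frac1W\sum_CJ_C\chi_C\sum_{aj\in C}\big(r(j)-r(a)\big)=0.$$

*Property 2.* By (3), $0\le h_{aj}\le f(x_{aj})$.

*Property 3.* Bound $\chi_C$ by $\sum_{e\in C}\chi(x_e)$ and use (3) again:

$$\sum_aq_a|H|\le\frac cW\sum_CJ_C\chi_C\le\frac cW\sum_{a}\sum_{j\ne a}\chi(x_{aj})\,w_af(x_{aj})=c\sum_aq_a\sum_{j\ne a}g(x_{aj})\le cn\ell^\alpha.$$

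*Property 4.* Since $x'_{aj}-x_{aj}=r(j)-r(a)$, it suffices to show, for each $j$, that $h_{aj}-g(x_{aj})$ moves weakly in the same direction as $x_{aj}$. If $f(x_{aj})=f(x'_{aj})=0$, this quantity vanishes at both points.

Otherwise, for each $C\ni aj$, consider

$$\pi_C=\frac{\omega_C}{w_a}\prod_{e\in C\setminus\{aj\}}f(x_e),\qquad \theta_C=\max_{e\in C\setminus\{aj\}}\chi(x_e).$$

These numbers are the same at $x$ and $x'$, because the step is regular and none of their ingredients uses row $a$. Applying (3) at a point where $f(x_{aj})>0$ shows that $\sum_C\pi_C=1$. Hence, at both points,

$$h_{aj}=\sum_{C\ni aj}\pi_C\max\{g(x_{aj}),\,\theta_Cf(x_{aj})\}=g(x_{aj})+\sum_{C\ni aj}\pi_C\big(\theta_Cf(x_{aj})-\ell^\alpha\big)^+.$$

The last sum is nondecreasing in $x_{aj}$. ■

## B. Proof of Theorem 16

We describe rewards in $[-1,1]$. Replacing $r$ by $(r+1)/2$ leaves the play unchanged, halves the regrets, and costs one bit.

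It suffices to treat $n=3$. If $n>3$, give the extra actions reward $-1$ throughout, and begin with $n-3$ rounds in which actions 1, 2 and 3 receive 0. With probability at least $n^{-n}$, each extra action is played once in these rounds. It then has outgoing edges and never acquires an incoming one, so it is not played again.

### B.1 The Schedule

Let $\Theta$ be the least power of two with $\Theta\ge2t^{3/\alpha}$. The hypothesis on $b$ lets us assume that $b\ge5\log_2\Theta$. Set

$$m=\min\left\{\lfloor t^{1/p}\rfloor,\ \left\lfloor\frac b{5\log_2\Theta}\right\rfloor\right\},\qquad K=\left\lfloor\frac t{50m}\right\rfloor.$$

Since $p>1$, $K$ grows at least polynomially in $t$. For $1\le j\le m+1$, define

$$\epsilon_j=\Theta^{2(j-m-2)},\qquad\delta_j=\Theta\epsilon_j,\qquad\zeta_j=\tfrac12\sum_{i<j}\delta_i.$$

Then $\zeta_j<\delta_j/2$. For $j\le m$, we also have $\epsilon_{j+1}=\Theta\delta_j$ and $\delta_j/2\le\zeta_{j+1}\le\delta_j$. All rewards below are multiples of $\epsilon_1$, so the schedule needs at most $(2m+2)\log_2\Theta+1\le b$ bits.

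Write $y=x_{21}$ and $z=x_{12}$. Call a state *ready for phase $j$* if

$$z=0,\qquad y\ge1,\qquad x_{13}=\zeta_j-\delta_j/2,\qquad 0<x_{31}\le\epsilon_j,\qquad x_{32}\le0.$$

The schedule begins with the following prelude. Each probability is conditional on the actions listed above it.

| Rewards | Rounds | Action | Probability | Effect |
|---|---|---|---|---|
| $(0,1,0)$ | 1 | 1 | $1/3$ | $z=1$ |
| $(\epsilon_1,0,0)$ | 1 | 3 | $1/2$ | $x_{31}=\epsilon_1$ |
| $(1,1,-1)$ | $\lfloor t/2\rfloor$ | 2 | $1$ | $x_{23}=-2\lfloor t/2\rfloor$ |
| $(0,-1,-1)$ | 1 | 2 | $1$ | $y=1$ |
| $(0,-1,-\delta_1/2)$ | 1 | 1 | $1/2$ | $z=0$, $x_{13}=-\delta_1/2$ |

With probability $1/12$, the listed actions are played and the state is ready for phase 1. We condition on this event. Phase $j$, for $j=1,\dots,m$, has four stages:

1. $K$ repetitions of the pair of rounds $(0,1,-\delta_j)$, $(0,-1,\delta_j)$;
2. $8K$ rounds of $(0,-1,\delta_j)$;
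3. one round of $(\epsilon_{j+1},0,0)$;
4. one round of $(0,1,-\delta_{j+1}/2)$.

The phases take at most $12mK<t/4$ rounds, so $x_{23}$ remains negative. For large $t$ the whole schedule fits within $t$ rounds, and we pad it with zero rewards.

### B.2 Each Phase Resets the State

Suppose that the state is ready for phase $j$. In stages 1 and 2, until action 3 is played,

$$x_{13}=\zeta_j-\delta_j(z+\tfrac12).$$

This is negative while $z\ge0$. Action 3 is then transient, and the agent plays action 2 with probability

$$\pi(y,z)=\frac{f(z)}{f(y)+f(z)}$$

and action 1 otherwise.

In stage 1, the first round of a pair increases $z$ by 1 if action 1 is played, and decreases $y$ by 1 otherwise. The second round decreases $z$ by 1 if action 1 is played, and increases $y$ by 1 otherwise. Thus a pair preserves $y-z$. Since $\pi(y,0)=0$, we have $0\le z\le y-1$ between pairs, and $y,z\ge1$ in the middle of each pair. The stage ends with $z\le K$.

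In stage 2, as long as $z\ge0$, each round decreases $z$ with probability at least $1/2$, and otherwise increases $y$. By Hoeffding's inequality, $z$ reaches $-1$ before the last round of the stage, except with probability $e^{-K}$.

At that moment, $x_{13}=\zeta_{j+1}\ge\delta_j/2$ and the only closed class is $\{1,3\}$. The agent plays action 3, except with probability at most $(2/\Theta)^\alpha\le t^{-3}$. This makes $x_{31}$ negative, so the agent keeps playing action 3 through stage 3, and $x_{32}$ stays nonpositive.

Stage 2 ends with $-t\delta_j\le x_{31}<0$, so stage 3 ends with $x_{31}\in[\epsilon_{j+1}/2,\epsilon_{j+1}]$. Since $x_{13}\le\delta_j$, the agent plays action 1 in stage 4, again except with probability at most $t^{-3}$. The state is then ready for phase $j+1$.

For large $t$, the probability that any phase fails is at most $m(e^{-K}+2t^{-3})\le3t^{-2}$.

### B.3 The Regret

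Consider the *ideal process*, in which $(y,z)$ follows the rule $\pi$ throughout stages 1 and 2, and $z$ is set to 0 at the end of each phase. It can be coupled to have the same $y$ as the real process unless a phase fails. Since $|y|\le t$, the expected final values of $y$ differ by $O(1/t)$. Let $Y$ be this expectation for the ideal process.

A pair of rounds in stage 1 starts with $0\le z\le y-1$. Write $\pi=\pi(y,z)\le\frac12$. The expected change in $y$ over the pair is

$$-\pi+\pi\,\pi(y-1,z)+(1-\pi)\,\pi(y,z+1)\ \ge\ (1-\pi)\big(\pi(y,z+1)-\pi\big),$$

where the middle term on the left is absent if $z=0$. Moreover,

$$\pi(y,z+1)-\pi=\frac{f(y)\big(f(z+1)-f(z)\big)}{\big(f(y)+f(z)\big)\big(f(y)+f(z+1)\big)}\ge\frac{\alpha(z+1)^{\alpha-1}}{4y^\alpha}.$$

So each pair increases $y$ by at least $\frac\alpha8(z+1)^{\alpha-1}y^{-\alpha}$ in conditional expectation. Stage 2 never decreases $y$.

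Let $d_j\ge0$ be the expected increase of $y$ during stage 1 of phase $j$. Since $\sum_jd_j\le Y$, some phase has $d_j\le Y/m$. Between the pairs of that phase, $z$ equals the increase of $y$ since the phase began. Hence $\mathbb E\,z\le Y/m$ and $\mathbb E\,y\le Y$ at those times.

The function $(z+1)^{\alpha-1}y^{-\alpha}$ is jointly convex and decreasing in both variables. Jensen's inequality gives

$$\frac Ym\ge d_j\ge\frac\alpha8\,K\left(1+\frac Ym\right)^{\alpha-1}Y^{-\alpha}.$$

As $mK\ge t/100$ for large $t$, we obtain

$$Y^p\left(1+\frac Ym\right)^{2-p}\ge\frac{\alpha t}{800}.$$

If $Y\le m$, then $Y^p\ge\alpha t/1600$. If $Y>m$, then $Y^2\ge\alpha t\,m^{2-p}/1600$. Because $m\le t^{1/p}$, both cases give

$$Y\ge\frac\alpha{1600}\sqrt t\,m^{1-p/2}.$$

The events on which we conditioned have probability bounded below in terms of $n$, and $\|R_t^+\|_\infty$ is nonnegative elsewhere. Since $\log_2\Theta=O(\alpha^{-1}\ln t)$, the definition of $m$ yields the theorem. ■
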